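# Inference for Quadratic Forms without Independent Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-out inference on variance components, many-instrument regressions and many linear restrictions relies on a partition of the sample into independent clusters. This paper removes that requirement and still lets the number of covariates be proportional to the sample size $n$. The errors may follow a nonstationary, nonlinear process over time, space or a network. Their dependence on independent shocks must be uniformly summable with respect to a known distance, and they need more than four moments and a covariance matrix bounded away from singularity. We show that a leave-out estimator with buffer zones is asymptotically normal under a Lindeberg condition. We construct a variance estimator that is consistent if, in addition, the regression function is bounded and any three slowly growing neighborhoods can be left out. The remaining obstacle is bias, for which we find a sharp threshold. On a $D$-dimensional lattice, let dependence decay with exponent $\rho$, and let the design permit buffers of width $m$. Under the conditions above, the $t$-test is asymptotically exact at the root-$n$ rate if $nm^{D-2\rho}\to0$. Otherwise there are such designs in which no estimator has both a root-$n$ standard error and a uniformly standard normal $t$-statistic. Under finite-range dependence, which includes sparse multiway clustering, the variance estimator is exactly unbiased.

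**Keywords:** Many covariates, many instruments, variance components, weak dependence, HAC estimation

**JEL codes:** C12, C21, C22, C55

## 1 Introduction

Consider the regression

$$Y_i=W_i'\gamma+U_i,\qquad \mathbb E U_i=0,\qquad i=1,\dots,n,\tag{1.1}$$

with fixed covariates $W_i\in\mathbb R^d$, where $d$ may be proportional to $n$. The parameter of interest is

$$\theta=\gamma'A_0\gamma\tag{1.2}$$

for a known symmetric matrix $A_0$. Bilinear forms in the coefficients of two regressions take this shape once the regressions are stacked.

Kolesár, Min, Wang and Zhang (2026; henceforth KMWZ) show that this problem contains instrumental variables (IV) regression with many instruments and heterogeneous effects, variance components, and tests of many restrictions. They solve it for samples made of independent clusters. In each application, such clusters can be hard to find. Court cases heard on nearby dates share shocks. Wage errors persist across a worker's jobs and are shared with coworkers. Outcomes in adjacent neighborhoods move together. Dependence of this kind fades with distance but does not stop at any boundary.

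For a single coefficient in a small regression, weak dependence only calls for a heteroskedasticity and autocorrelation consistent (HAC) standard error. For (1.2) it creates two harder problems. First, each correlated pair of observations that the estimator multiplies together adds to its bias. Treating blocks of consecutive observations as clusters can therefore fail even under first-order moving-average errors (Section 2.1). Second, the variance involves products of error covariances with each other and with the unknown regression function. Residuals cannot stand in for errors, because $\gamma$ is not consistently estimable.

This paper has three results.

1. A leave-out estimator that discards a buffer around each block is asymptotically normal around its mean (Theorem 3.1). We require short memory, more than four moments, a nondegenerate error covariance and a Lindeberg condition. Short memory is a summability condition. It imposes neither stationarity nor a rate of decay.

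2. The variance of this estimator can be estimated consistently (Theorem 4.1). The additional requirements are a bounded regression function and the ability to leave out any three slowly growing neighborhoods. This is the main construction of the paper. It yields an asymptotically exact test when the covariances that reach beyond the buffer have a vanishing sum of squares.

3. The last condition cannot be relaxed by any method, in the worst case over designs (Theorem 5.1). On a $D$-dimensional lattice with decay exponent $\rho$ and feasible buffer width $m$, the condition is $nm^{D-2\rho}\to0$. When it fails, there are designs in which root-$n$ normal inference is impossible. For a time series that permits buffers proportional to $n$, the boundary is $\rho=1$, which is also the boundary of short memory.

The results also add to the theory for independent clusters. If observations are ordered within clusters and have short memory, the KMWZ estimator supports exact inference under these conditions with as few as two clusters, of any size (Remark 4.2). We do not improve on KMWZ for growing clusters with unrestricted internal dependence. There, their rate conditions are much weaker than ours.

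The paper draws on two literatures. The first concerns leave-out inference. Kline, Saggio and Sølvsten (2020) introduce the leave-out estimator of (1.2). Anatolyev and Sølvsten (2023) and Yap (2024) estimate its variance under independence by leaving out three observations, and KMWZ do so by leaving out three clusters. The idea of nesting three deletions comes from these papers. Ligtenberg and Woutersen (2024) propose jackknife IV estimators under multiway clustering and prove consistency, but not asymptotic normality. Jing and Mikusheva (2026) estimate the variance of a single coefficient with many controls, given a known set of correlated pairs. In all of this work, covariances vanish exactly outside a known set.

The second literature concerns weak dependence. HAC estimators (Newey and West, 1987; Andrews, 1991; Conley, 1999) treat a fixed number of parameters. Kelejian and Prucha (2001) and Wu and Shao (2007) give limit theorems for quadratic forms in, respectively, independent innovations and stationary series. Buffers come from cross-validation (Burman, Chow and Nolan, 1994; Racine, 2000), and Wang and Shao (2020) trim nearby pairs to test a high-dimensional mean of a stationary series. Juditsky and Nemirovski (2020) bound the risk of quadratic estimators in Gaussian models with uncertain covariance. Our measure of dependence, and the approximation by finite-range processes, follow Wu (2005) and El Machkouri, Volný and Wu (2013). We know of no earlier asymptotically exact test for (1.2) with a general design, $d\asymp n$, and nonparametric dependence of unbounded range.

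## 2 Setup

Let $W$ have rows $W_i'$ and full column rank. After a reparametrization, $W'W=I_d$. Write

$$P=WW',\qquad M=I_n-P,\qquad A=WA_0W',\qquad \mu=W\gamma,\qquad \Omega=\mathbb E UU'.$$

The symbols $c$ and $C$ denote positive constants that do not depend on $n$.

Observations lie in a countable set $\mathcal T$ with a known pseudometric, written $|i-j|$, which may equal $0$ or $\infty$. A closed ball of radius $r$ around any point of $\mathcal T$ contains at most $b(r)$ observations, where $b\ge1$ is finite and nondecreasing. Clusters correspond to distance $0$ within a cluster and $\infty$ between clusters.

We study estimators $\hat\theta=Y'BY$ in which $B$ is **$m$-separated**, meaning that

$$B=B',\qquad W'BW=A_0,\qquad B_{ij}=0\ \text{ whenever }|i-j|\le m.\tag{2.1}$$

To construct one, partition the sample into blocks $I_1,\dots,I_G$, and let $N_g$ contain the observations within distance $m$ of $I_g$. Let $\hat\gamma_{-N}$ be the least squares estimator computed without the observations in $N$. The **buffered leave-out estimator** is

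$$\hat\theta=\sum_{g=1}^G\sum_{i\in I_g}Y_i\,W_i'A_0\hat\gamma_{-N_g}.\tag{2.2}$$

When $N_g=I_g$, this is the leave-one-cluster-out estimator.

**Lemma 2.1.** *Suppose that $\lambda_{\min}(M_{N_g,N_g})\ge c$ for all $g$, and that each observation lies in at most $\nu$ of the sets $N_g$. Then (2.2) equals $Y'BY$ for an $m$-separated $B$ with*

$$\|A\|_F\le\|B\|_F\le C\|A\|_F,\qquad \|B\|_{op}\le C\sqrt\nu\,\|A\|_{op}.$$

On $\mathbb Z^D$ with the maximum norm, cubes of side $m$ give $\nu\le3^D$, however large $m$ is. Sections 3 and 4 apply to every matrix satisfying (2.1).

### 2.1 Why Blocks Are Not Enough

Suppose that $J$ judges hear $n=16J$ cases, one per date. Judge $j$ sits on the dates congruent to $2j$ or $2j+1$ modulo $2J$. The covariates are judge indicators, $\mu$ is bounded, and $\theta=\|\mu\|^2$. Let $U_i=\xi_i+\xi_{i-1}/2$ with independent standard normal $\xi_i$.

Cut the sample into $G=n/k$ blocks of even length $k\le2J$, and treat them as clusters. The two cases at each block boundary share a judge, so the leave-one-cluster-out estimator has bias at least $(G-1)/16$. Its standard deviation is $O(\sqrt n)$. The bias therefore dominates whenever $k=o(\sqrt n)$. This includes the whole range $k^3=o(n)$ that KMWZ allow for weakly dependent clusters.

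In the same design, any $2J$ consecutive dates contain two of each judge's sixteen cases. Buffers proportional to $n$ are thus feasible, and any buffer with $m\ge1$ removes the bias.

### 2.2 Applications

For a bilinear form in two regressions, stack the outcomes, use the design $I_2\otimes W$, and place the two outcomes of a unit at distance zero. The three applications then use the matrices in Sections 2.1–2.3 of KMWZ.

- **Many instruments.** A value $\beta_0$ of the two-stage least squares estimand makes a bilinear form vanish. The two outcomes are the treatment and the original outcome minus $\beta_0$ times the treatment.
- **Variance components.** The matrix $A_0$ selects a weighted variance or covariance of fixed effects.
- **Many restrictions.** The matrix $A_0$ is the weight matrix in the numerator of the $F$-statistic.

A coefficient that is informed by only one neighborhood violates our leave-out conditions, just as a cluster fixed effect violates those of KMWZ. Nuisance coefficients of this kind must be differenced out first.

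## 3 Asymptotic Normality

Fix an $m$-separated $B\neq0$, where $m$ may depend on $n$. Let $H=B\mu$ and $\omega_n^2=\mathbb V(\hat\theta)$, so that

$$\hat\theta-\theta=2H'U+U'BU.\tag{3.1}$$

Define

$$\sigma_n^2=\|B\|_F^2+\|H\|^2,\qquad \lambda_n^2=\|B\|_{op}^2+\max_iH_i^2,\qquad \epsilon_n=\frac{\lambda_n}{\sigma_n},\qquad \chi_n^2=\sum_{|i-j|>m}\Omega_{ij}^2.$$

A random vector has **range $r$** if any two of its subvectors whose index sets are more than $r$ apart are independent. If $F$ is a function of independent shocks $(\xi_t)_{t\in\mathcal T}$, then $F^{(t)}$ denotes its value after $\xi_t$ is replaced by an independent copy. For a random variable, $\|\cdot\|_k$ is the $L^k$ norm.

**Assumption 1.** For some $p>4$, $\max_i\mathbb E|U_i|^p\le C$. In addition, one of the following holds.

**(SM) Short memory.** The errors are functions of independent shocks $(\xi_t)_{t\in\mathcal T}$. The coefficients $\delta_{it}=\|U_i-U_i^{(t)}\|_4$ satisfy, for all $r\ge0$,

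$$\max_i\sum_{t:|i-t|\ge r}\delta_{it}\le\psi(r),\qquad \sup_t\sum_{i:|i-t|\ge r}\delta_{it}\le\psi(r),$$

where $\psi$ is finite and decreases to zero. The functions $b$ and $\psi$ do not depend on $n$. Also, $\lambda_{\min}(\Omega)\ge c$ and $m\to\infty$.

**(FR) Finite range.** The vector $U$ has range $r\le m$, and $\omega_n^2\ge c\sigma_n^2$. Here $b$ and $r$ may depend on $n$.

**Assumption 2.** $\epsilon_n\to0$. Under (FR), $b(r)^{k_0}\epsilon_n\to0$, where $k_0$ is a constant that depends only on $p$.

**Remark 3.1.** Condition (SM) covers linear processes with time-varying coefficients that have a summable envelope, Lipschitz transformations of such processes, and their spatial and network analogs. Condition (FR) covers one-way clustering with $r=0$. It covers multiway clustering with $r=1$, when distance is measured in the graph that joins observations sharing a cluster.

**Remark 3.2.** The requirement $\epsilon_n\to0$ is the usual Lindeberg condition: no eigenvalue of $B$ and no entry of $H$ dominates. Under Lemma 2.1 with bounded $\nu$, $\|A\|_{op}\le1$ and $\|A\|_F^2\asymp n$, it holds if $\max_iH_i^2=o(n)$. The proofs work with $k_0=42+832/(p-4)$, which we have not tried to reduce.

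**Theorem 3.1.** *Under Assumptions 1 and 2,*

$$\frac{\hat\theta-\mathbb E\hat\theta}{\omega_n}\rightsquigarrow\mathcal N(0,1),\qquad |\mathbb E\hat\theta-\theta|\le\chi_n\|B\|_F.$$

*Under (FR), $\chi_n=0$. Under (SM),*

$$\omega_n^2=4H'\Omega H+2\operatorname{tr}(B\Omega B\Omega)+o(\sigma_n^2)\asymp\sigma_n^2.\tag{3.2}$$

**Remark 3.3.** The bias is negligible if $\chi_n\to0$. This is much stronger than a HAC truncation condition, because $\chi_n^2$ is a total over the sample and not an average.

Wide buffers nevertheless achieve it under summability alone. Take one observation at each site of $\{1,\dots,T\}^D$ and $m\asymp T$. Suppose that $\delta_{it}\le\bar\delta(|i-t|)$, with $\bar\delta$ nonincreasing and summable over $\mathbb Z^D$. Lemma E.1 gives $\chi_n^2\le Cn\bar\delta(m/2)\psi(m/2)$. This tends to zero, because $m^D\bar\delta(m/2)$ is bounded.

## 4 Variance Estimator

We first write down an estimator that would work if $\gamma$ were known. It is a polynomial in $\gamma$. We then insert leave-out estimates of $\gamma$ and remove the resulting bias recursively.

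### 4.1 Leave-three-neighborhoods-out Variance Estimator

The construction uses bandwidths $\ell_1\le\dots\le\ell_5$.

**Local moments.** For indices $i_1,\dots,i_k$ with $k\ge2$, and $\beta\in\mathbb R^d$, let

$$q_{i_1\cdots i_k}(\beta)=\Big\{\prod_{a<k}(Y_{i_a}-W_{i_a}'\beta)-\prod_{a<k}(-W_{i_a}'\beta)\Big\}(Y_{i_k}-W_{i_k}'\beta).$$

For example, $q_{ij}(\beta)=Y_i(Y_j-W_j'\beta)$, the cross-product used by Kline, Saggio and Sølvsten (2020). The polynomial $q_{i_1\cdots i_k}$ has degree at most $k-1$, and

$$\mathbb E\,q_{i_1\cdots i_k}(\gamma)=\mathbb E\,U_{i_1}\cdots U_{i_k}.\tag{4.1}$$

**The estimator with known $\gamma$.** Squaring (3.1) gives

$$4\sum_{i,j}H_iH_jU_iU_j+4\sum_{i,j,k}H_iB_{jk}U_iU_jU_k+\sum_{i,j,k,l}B_{ij}B_{kl}U_iU_jU_kU_l.\tag{4.2}$$

In each index tuple $\tau$, link two entries if they are within distance $\ell_1$. Discard the tuples that have an isolated entry. A retained tuple has $s=1$ or $s=2$ connected components.

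In its summand, replace the product of errors over each component by the corresponding $q(\beta)$, and replace each $H_i$ by $(BW\beta)_i$. The result is a polynomial $f_\tau(\beta)$ of degree at most $4-s$, with observable coefficients. Let $S_\tau$ list the first index of each component.

**The recursion.** Let $S$ be a list of $s\le3$ observations, called centers, and let $N_S$ contain the observations within $\ell_5$ of a center. Write

$$\hat\gamma_S=\hat\gamma_{-N_S}=\sum_iz_{S,i}Y_i,$$

where the vectors $z_{S,i}\in\mathbb R^d$ are known and vanish for $i\in N_S$. Let $\mathcal R$ be the set of triples $(i,j,k)$ for which the smaller of $|i-j|$ and $|i-k|$ is at most $\ell_2$ and the larger is at most $\ell_3$. For $s\le2$ and a polynomial $f$ of degree at most $4-s$, define

$$\begin{aligned}\mathcal D_{S,i}f(\beta)={}&\frac12\sum_{j:|i-j|\le\ell_{2s}}\nabla^2f(\beta)[z_{S,i},z_{S,j}]\,q_{ij}(\beta)\\&+\frac16\sum_{j,k:(i,j,k)\in\mathcal R}\nabla^3f[z_{S,i},z_{S,j},z_{S,k}]\,q_{ijk}(\beta).\end{aligned}$$

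Evaluated at $\gamma$, this estimates the part of the bias of $f(\hat\gamma_S)$ that arises near observation $i$. Its degree is at most $3-s$, so it can be treated in the same way as $f$, with $i$ as a further center. Set

$$\mathcal E_Sf=\begin{cases}f(\hat\gamma_S),&s=3,\\[2pt] f(\hat\gamma_S)-\sum_i\mathcal E_{(S,i)}\,\mathcal D_{S,i}f,&s=1,2.\end{cases}$$

The variance estimator is

$$\hat\omega_n^2=\sum_{\tau\ \text{retained}}\mathcal E_{S_\tau}f_\tau.\tag{4.3}$$

It is a quartic form in $Y$, and it never leaves out more than three balls.

To state the bandwidth conditions under (SM), define $\eta(r)^2=\inf_{u\ge0}\{b(u)\psi(r)+\psi(u)\}$. Then $\psi\le\eta^2$, and $\eta(r)$ decreases to zero.

**Assumption 3.**

1. $\max_i|\mu_i|\le C$.
2. $\lambda_{\min}(M_{N_S,N_S})\ge c$ for every list $S$ of three centers.
3. $b(\ell_5)^{k_0}\epsilon_n\to0$. Under (FR), $(\ell_1,\dots,\ell_5)=(r,r,2r,2r,4r)$. Under (SM), $\ell_1\to\infty$, $2\ell_5\le m$, and for $a=1,\dots,4$,
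$$2\ell_a\le\ell_{a+1},\qquad b(\ell_a)^6\,\eta(\ell_{a+1}/4)\to0.$$

**Remark 4.1.** Under (SM) and Assumption 2, bandwidths satisfying part 3 always exist. Given an integer $k$, put $\ell_1=k$, and choose each later bandwidth large enough that $b(\ell_a)^6\eta(\ell_{a+1}/4)\le1/k$. Then let $k$ diverge slowly.

The separate scales are what make summability sufficient. The truncation error of each correction is multiplied by the number of terms that earlier corrections created. A wider bandwidth at each step absorbs that factor.

**Theorem 4.1.** *Under Assumptions 1–3, $\mathbb E|\hat\omega_n^2/\omega_n^2-1|\to0$. Under (FR), also $\mathbb E\hat\omega_n^2=\omega_n^2$.*

Let $\hat\omega_n=|\hat\omega_n^2|^{1/2}$. Theorems 3.1 and 4.1 give the following.

**Corollary 4.1.** *If Assumptions 1–3 hold and $\chi_n\to0$, then $(\hat\theta-\theta)/\hat\omega_n\rightsquigarrow\mathcal N(0,1)$. The interval $\hat\theta\pm z_{1-\alpha/2}\hat\omega_n$ then has limiting coverage $1-\alpha$.*

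**Remark 4.2.** Consider independent clusters whose observations are ordered in time and satisfy (SM). Measure distance by the time lag within a cluster, and set it to $\infty$ between clusters. The symmetrized matrix of the KMWZ estimator is then $n$-separated, and $\chi_n=0$. Corollary 4.1 applies to it under Assumptions 1–3. It requires neither a growing number of clusters nor any bound on their size.

### 4.2 Practical Guidance

On a lattice with geometrically decaying dependence, one may take $\ell_a=2^{a-1}\ell_1$, so there is a single tuning parameter. Under (FR) there is none. Each leave-out estimate is a low-rank update,

$$\hat\gamma_{-N}=W'Y-W_N'M_{N,N}^{-1}(MY)_N.\tag{4.4}$$

Like the leave-three-clusters-out estimator, (4.3) loops over triples of centers, which is costly in large samples. With one-way clustering, Assumption 3.2 is the leave-three-clusters-out condition. With multiway clustering, it requires that balls of radius four can be removed. This suits sparse layouts and excludes complete two-way panels. Our coverage guarantees are asymptotic, and we have not studied finite-sample performance.

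## 5 Sharpness of the Buffer Condition

Place one observation at each site of $\{1,\dots,T\}^D$, so that $n=T^D$. Let $\mathcal T=\mathbb Z^D$ with the maximum norm. Let $m\to\infty$ be an integer with $m\le T/30$, and let $\hat\theta$ be (2.2) with cubes of side $m$ as blocks. For $\rho>0$, consider two conditions.

**(D) Design.** $\|A\|_{op}\le1$, and $\lambda_{\min}(M_{N,N})\ge c$ whenever $N$ is a union of three balls of radius $2m$.

**(E) Errors and signal.** $\delta_{it}\le C(1+|i-t|)^{-\rho}$, $\max_i\mathbb E|U_i|^p\le C$ for some $p>4$, $\lambda_{\min}(\Omega)\ge c$, $\max_i|\mu_i|\le C$, and $\epsilon_n\to0$.

Under this normalization $\theta=O(n)$, and the root-$n$ rate corresponds to a standard error of order $\sqrt n$.

**Theorem 5.1.**

*(i) Suppose that $nm^{D-2\rho}\to0$ and that (D) and (E) hold. Then bandwidths satisfying Assumption 3.3 exist, and for any such bandwidths*

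$$(\hat\theta-\theta)/\hat\omega_n\rightsquigarrow\mathcal N(0,1),\qquad \hat\omega_n=O_p(\sqrt n).\tag{5.1}$$

*If $\epsilon_n=O(n^{-c})$, one may take $\ell_a=\exp\{(\log n)^{a/6}\}$, which does not depend on $\rho$.*

*(ii) Suppose that $\liminf nm^{D-2\rho}>0$. There are designs satisfying (D), with $d\asymp n$ and $A=P$, and sets $\mathcal P_n$ of Gaussian models satisfying (E) uniformly, with $I_n\preceq\Omega\preceq4I_n$, for which the following statements hold.*

- *No statistics $\tilde\theta$ and $\tilde\omega>0$ satisfy (5.1) along every sequence in $\mathcal P_n$.*
- *Let a confidence interval have limiting coverage at least $1-\alpha>1/2$ uniformly over $\mathcal P_n$. Under some member of $\mathcal P_n$, with probability at least $1-2\alpha-o(1)$, its length is at least*
$$c\,n\min\{m^{D/2-\rho},(\log n)^{-2}\}.$$

**Remark 5.1.** If $nm^{D-2\rho}$ does not tend to zero, part (ii) applies along a subsequence, so the two parts cover all cases. For a time series with $\rho>1$, the design must permit buffers of larger order than $n^{1/(2\rho-1)}$. For $\rho\le1$, no buffer suffices. The lower bound concerns the worst design satisfying (D), and a particular design may be more favorable.

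**Remark 5.2.** In part (ii), the variance of every linear statistic is within a factor of four of its value under independence. The failure arises because many small covariances can together imitate dispersion in the coefficients.

## References

Anatolyev, S., and M. Sølvsten (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236.

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59.

Burman, P., E. Chow and D. Nolan (1994). A cross-validatory method for dependent data. *Biometrika* 81.

Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92.

El Machkouri, M., D. Volný and W. B. Wu (2013). A central limit theorem for stationary random fields. *Stochastic Processes and their Applications* 123.

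Jing, B., and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Juditsky, A., and A. Nemirovski (2020). Estimating linear and quadratic forms via indirect observations. *Bernoulli* 26. arXiv:1612.01508.

Kelejian, H. H., and I. R. Prucha (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics* 104.

Kline, P., R. Saggio and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88.

Kolesár, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Leonov, V. P., and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. *Theory of Probability and its Applications* 4.

Ligtenberg, J. W., and T. Woutersen (2024). Multidimensional clustering in judge designs. arXiv:2406.09473.

Newey, W. K., and K. D. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

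Racine, J. (2000). Consistent cross-validatory model-selection for dependent data: hv-block cross-validation. *Journal of Econometrics* 99.

Wang, R., and X. Shao (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Annals of Statistics* 48.

Wootters, W. K., and B. D. Fields (1989). Optimal state-determination by mutually unbiased measurements. *Annals of Physics* 191.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences* 102.

Wu, W. B., and X. Shao (2007). A limit theorem for quadratic forms and its applications. *Econometric Theory* 23.

Yap, L. (2024). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.

# Appendix

We drop the subscript $n$ from $\sigma_n,\lambda_n,\epsilon_n,\omega_n$ and $\hat\omega_n$. Let $e_i$ be the $i$th unit vector, and put

$$Q(V)=2H'V+V'BV,\qquad K=\epsilon^{-1/16}\ge1,\qquad h_i=|H_i|+\|Be_i\|.$$

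Then $\max_ih_i\le2\lambda$ and $\sum_ih_i^2\le2\sigma^2$. *Schur's test* is the bound $\|X\|_{op}^2\le(\sup_i\sum_j|X_{ij}|)(\sup_j\sum_i|X_{ij}|)$.

One counting fact is used twice. Let $\ell\le m$, and link indices that are within distance $\ell$. If $B_{ij}B_{kl}\ne0$ and $(i,j,k,l)$ has no isolated entry, then each of $k,l$ is within $\ell$ of $i$ or $j$, and conversely. Each ordered pair therefore occurs with at most $4b(\ell)^2$ others. It follows that

$$\sum_{\text{no isolated entry}}|B_{ij}B_{kl}|\le4b(\ell)^2\|B\|_F^2.\tag{$*$}$$

## A Proof of Lemma 2.1

For $x\in\mathbb R^d$, define $w_N(x)\in\mathbb R^n$ by $x'\hat\gamma_{-N}=w_N(x)'Y$. This vector vanishes on $N$. Equation (4.4), which follows from the Woodbury identity, gives

$$w_N(x)=Wx-M\zeta,\qquad \zeta_N=M_{N,N}^{-1}W_Nx,\qquad \zeta=0\ \text{ off }N.\tag{A.1}$$

For $i\in I_g$, apply this with $N=N_g$ and $x=A_0W_i$, so that $Wx=Ae_i$. Collect the resulting vectors $\zeta$ as the columns of $\Xi$. Then (2.2) equals $Y'(A-M\Xi)Y$, and the entries of $A-M\Xi$ vanish when $|i-j|\le m$. Its symmetric part $B$ satisfies (2.1), because $W'M=0$.

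Since $PBP=A$, we have $\|B\|_F\ge\|A\|_F$. Column by column, $\|\Xi\|_F\le\|A\|_F/c$. Finally, the columns of $\Xi$ in $I_g$ are supported on $N_g$, so for any $v$,

$$\|\Xi v\|^2\le\nu\sum_g\|M_{N_g,N_g}^{-1}A_{N_g,I_g}v_{I_g}\|^2\le\nu c^{-2}\|A\|_{op}^2\|v\|^2.\qquad\blacksquare$$

## B Proof of Theorem 3.1

The bias equals $\sum_{|i-j|>m}B_{ij}\Omega_{ij}$, and the Cauchy–Schwarz inequality gives the stated bound.

**Step 1: Reduction to bounded errors of finite range.** Under (FR), let $r$ be the range. Under (SM), let $r\to\infty$ slowly enough that $3r\le m$ and $b(r)\le\log(1/\epsilon)$ for large $n$. Write $b=b(r)$, and take $V$ and $\Delta$ from Lemma E.3. In both cases $\Delta\to0$. Since $B$ vanishes on pairs within distance $r$, we have $\mathbb EQ(V)=0$. Hence

$$\|Q(U)-\mathbb EQ(U)-Q(V)\|_2=o(\sigma).\tag{B.1}$$

Let $\bar\omega^2=\mathbb EQ(V)^2$ and $\bar\Omega=\mathbb EVV'$. A third or fourth cumulant of $V$ vanishes unless its indices are all within $3r$ of each other. Under (SM), $B$ vanishes on such pairs, so

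$$\bar\omega^2=4H'\bar\Omega H+2\operatorname{tr}(B\bar\Omega B\bar\Omega).\tag{B.2}$$

Together with (B.1), $\|\Omega-\bar\Omega\|_{op}\to0$ and $cI\preceq\Omega\preceq CI$, this proves (3.2). Under either condition, therefore, $\bar\omega/\omega\to1$ and $\bar\omega\ge c\sigma$ for large $n$. It remains to show that $Z=Q(V)/\bar\omega$ is asymptotically standard normal.

**Step 2: Stein's method.** Write $Q(V)=\sum_iV_iG_i$ with $G_i=2H_i+(BV)_i$. Let $Q_i$ be the value of $Q(V)$ after every $V_j$ with $|i-j|\le r$ is set to zero. Then $V_i$ is independent of $(G_i,Q_i)$, and

$$Q(V)-Q_i=\sum_{j:|i-j|\le r}V_jL_{ij},\qquad L_{ij}=2H_j+2(BV)_j-\sum_{k:|i-k|\le r}B_{jk}V_k.$$

Put $\Gamma=\sum_iV_iG_i\{Q(V)-Q_i\}$. By independence, $\mathbb E\Gamma=\bar\omega^2$.

The Wasserstein distance from $Z$ to $\mathcal N(0,1)$ is at most the supremum of $|\mathbb E\{\phi'(Z)-Z\phi(Z)\}|$ over functions with $|\phi'|\le1$ and $|\phi''|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Since $\mathbb E\,V_iG_i\phi(Q_i/\bar\omega)=0$, a Taylor expansion around $Z$ bounds this supremum by

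$$\frac{\mathbb V(\Gamma)^{1/2}}{\bar\omega^2}+\frac1{\bar\omega^3}\sum_i\mathbb E\,|V_iG_i|\{Q(V)-Q_i\}^2.\tag{B.3}$$

Lemma E.1(c) gives $\|G_i\|_4\le Cb^{1/2}h_i$ and $\|L_{ij}\|_4\le Cb^{1/2}h_j$. As $|V_i|\le2K$, the sum in (B.3) is at most $CK^3b^{7/2}\lambda\sigma^2$.

Next, $\Gamma=\sum_{|i-j|\le r}V_iV_jG_iL_{ij}$. Divide $G_i$ and $L_{ij}$ by $2(h_i+h_j)$, omitting the terms in which this is zero. Then $\Gamma$ has the form in Lemma E.4, with weights $4(h_i+h_j)^2$ and $\mathsf M\le Cb\sigma^2$. For a unit vector $y$,

$$\sum_{|i-j|\le r}\Big\{(h_i+h_j)^2(y_i^2+y_j^2)+(By)_i^2+(By)_j^2+\Big(\sum_{k:|i-k|\le r}B_{jk}y_k\Big)^2\Big\}\le Cb^2\lambda^2.$$

So we may take $\Lambda=Cb^2\lambda^2$, and Lemma E.4 gives $\mathbb V(\Gamma)\le Cb^{10}\epsilon^{1/2}\sigma^4$. Thus (B.3) is at most $Cb^5\epsilon^{1/4}$, which tends to zero. $\blacksquare$

## C Proof of Theorem 4.1

Write $b_a=b(\ell_a)$. Under (FR), let $r$ be the range. Under (SM), let $r=\ell_5/2$. In both cases

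$$\max(3\ell_1,\ell_4)\le\ell_5-r.\tag{C.1}$$

**Step 1: Expanding the estimator.** A *term of stage $s$* consists of a nonrandom weight $\kappa$, a list $S$ of $s$ centers, and a monomial

$$f(\beta)=Y_{i_1}\cdots Y_{i_{4-k}}\prod_{a=1}^kx_a'\beta,\qquad k\le4-s.$$

Each of $i_1,\dots,i_{4-k}$ must be within $\ell_5-r$ of a center. The vectors $x_a$ are nonrandom, with $\|x_a\|\le1$ and $|x_a'\gamma|\le1$.

The *mass* of a finite family of terms is $\mathsf M=\sum|\kappa|$. Its *concentration* $\Lambda$ is the smallest number such that

$$\sum_{\text{terms with }j\in N_S}|\kappa|\le\Lambda\quad\text{for every observation }j,\tag{C.2}$$

$$\sum_{\text{terms}}|\kappa|\sum_a(x_a'y)^2\le\Lambda\quad\text{for every unit }y\in\mathbb R^d.\tag{C.3}$$

We record two consequences. First, let $w_a=w_{N_S}(x_a)$. By (A.1) and Assumption 3.2, $\|w_a\|\le C$ and

$$(w_a'y)^2\le2(x_a'W'y)^2+C\sum_{j\in N_S}(My)_j^2.$$

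Hence

$$\sum_{\text{terms}}|\kappa|\sum_a(w_a'y)^2\le C\Lambda\quad\text{for every unit }y\in\mathbb R^n.\tag{C.4}$$

Second, call a factor $x_a$ *local* if it is a bounded multiple of some $W_j$ with $j\in N_S$. Since $\sum_j(W_j'y)^2=1$, local factors contribute to (C.3) at most $C$ times the largest sum in (C.2).

*Initial terms.* Expand each $f_\tau$ into a bounded number of terms. The factors coming from $q$ are outcomes or local factors, by (C.1) and Assumption 3.1.

For a pair $(i,j)$ or a triple $(i,j,k)$ that contributes, all indices are within $\ell_1$ of $i$. Divide each vector $W'Be_i$ or $W'Be_j$ that occurs by $h_i+h_j$, omitting the terms in which this is zero. The weights are then at most $C(h_i+h_j)^2$, and these vectors contribute at most $Cb_1^2\|B\|_{op}^2$ to (C.3). For a quadruple, the weights are at most $C|B_{ij}B_{kl}|$.

By $(*)$, the total mass is at most $Cb_1^2\sigma^2$. The tuples containing a given index have total weight at most $Cb_1^3\lambda^2$. For quadruples, this holds because both entries of $B$ lie in rows within $\ell_1$ of that index, and each entry is counted at most $Cb_1^2$ times. An observation is within $\ell_5$ of at most $b_5$ centers. The initial terms therefore satisfy

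$$\mathsf M\le Cb_1^2\sigma^2,\qquad \Lambda\le Cb_5^4\lambda^2.\tag{C.5}$$

*Derived terms.* Take a family of stage $s\le2$ with mass $\mathsf M$ and concentration $\Lambda$. Put $\bar b=b_3$ if $s=1$ and $\bar b=b_4$ if $s=2$. For each term, expand $-\kappa\,\mathcal D_{S,i}f$ into monomials. Each replaces two or three linear factors by the same number of new factors. At least one new factor is an outcome, and the rest are outcomes or local factors. By (C.1), the results are terms of stage $s+1$ with centers $(S,i)$.

Since $x_a'z_{S,i}=w_{a,i}$, the terms indexed by $(i,j)$ or $(i,j,k)$ have weight at most

$$C|\kappa|\sum_a(w_{a,i}^2+w_{a,j}^2).$$

An observation occurs as $i$ or as $j$ in at most $C\bar b^2$ of these index tuples. So the terms derived from one parent have total weight at most $C\bar b^2|\kappa|$. By (C.4) with $y$ a coordinate vector, the terms with a given new center have total weight at most $C\bar b^2\Lambda$.

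These two bounds give (C.2) for the derived family with constant $Cb_5\bar b^2\Lambda$. In (C.3), inherited factors contribute at most $C\bar b^2\Lambda$, and new linear factors are local. The derived family thus has

$$\text{mass at most }C\bar b^2\mathsf M,\qquad \text{concentration at most }Cb_5^3\Lambda.\tag{C.6}$$

Let $\mathcal F_1$ contain the initial terms of stage 1. Let $\mathcal F_2$ contain the initial terms of stage 2 and those derived from $\mathcal F_1$. Let $\mathcal F_3$ contain the terms derived from $\mathcal F_2$. Since $\mathcal E_S$ is linear,

$$\hat\omega^2=\sum_{s=1}^3\sum_{\mathcal F_s}\kappa\,f(\hat\gamma_S).\tag{C.7}$$

By (C.5) and (C.6), the three masses are at most $Cb_1^2\sigma^2$, $Cb_3^4\sigma^2$ and $Cb_4^6\sigma^2$. All three concentrations are at most $Cb_5^{10}\lambda^2$. The decomposition does not depend on the distribution of the errors.

**Step 2: The mean under finite range.** Suppose that $Y=\mu+V$, where $V$ is centered, has four moments and has range $r$. Write $\hat\omega^2(V)$ for the estimator. For a term, define

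$$\operatorname{Res}(S,f)=\mathbb E\Big\{f(\hat\gamma_S)-f(\gamma)-\sum_i\mathcal D_{S,i}f(\gamma)\Big\},$$

with $\mathcal D=0$ at stage 3. The sum (C.7) telescopes in expectation:

$$\mathbb E\hat\omega^2(V)=\sum_\tau\mathbb Ef_\tau(\gamma)+\sum_s\sum_{\mathcal F_s}\kappa\operatorname{Res}(S,f).\tag{C.8}$$

Write $f=\Pi f_0$, where $\Pi$ is the product of outcomes and $f_0(\beta)=\prod_ax_a'\beta$. The indices in $\Pi$ are more than $r$ from every observation outside $N_S$. So $\Pi$ is independent of $\hat\gamma_S-\gamma=\sum_iz_{S,i}V_i$, and of every $q$ that enters $\mathcal D_{S,i}f$ with a nonzero coefficient.

At stage 3, $f_0$ has degree at most one, so $\operatorname{Res}=0$. At stages 1 and 2, the exact Taylor expansion of $f_0$ and (4.1) give

$$\begin{aligned}\operatorname{Res}(S,f)=(\mathbb E\Pi)\Big\{&\frac12\sum_{|i-j|>\ell_{2s}}\nabla^2f_0(\gamma)[z_{S,i},z_{S,j}]\,\mathbb EV_iV_j\\&+\frac16\sum_{(i,j,k)\notin\mathcal R}\nabla^3f_0[z_{S,i},z_{S,j},z_{S,k}]\,\mathbb EV_iV_jV_k\Big\}.\end{aligned}\tag{C.9}$$

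Under (FR), every moment in braces has an index more than $r$ from the others, and so it vanishes. The discarded tuples in (4.2) have mean zero for the same reason. The two components of a retained tuple are independent. By (4.1) and (C.8),

$$\mathbb E\hat\omega^2(V)=\mathbb EQ(V)^2.\tag{C.10}$$

Taking $V=U$ proves unbiasedness.

**Step 3: The mean under short memory.** Let $V$ be the approximation in Lemma E.3. It satisfies the hypotheses of Lemmas E.1(b) and E.2. Applying them to (C.9), with the vectors $w_a$, bounds the second sum in (C.8) by

$$C\sigma^2\big[b_1^2\{\psi(\ell_2/2)+b_2\psi(\ell_3/4)\}+b_3^4\psi(\ell_4/2)\big]=o(\sigma^2).$$

Since $m\ge2\ell_5$, the retained triples and connected quadruples have coefficient zero. In the other contributing quadruples, the two components are more than $m-2\ell_1\ge r$ apart. Hence

$$\sum_\tau\mathbb Ef_\tau(\gamma)=4H'\bar\Omega_1H+2\operatorname{tr}(B\bar\Omega_1B\bar\Omega_1),$$

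where $\bar\Omega_1$ keeps the entries of $\bar\Omega=\mathbb EVV'$ with $|i-j|\le\ell_1$. By Lemma E.1(b), $\|\bar\Omega-\bar\Omega_1\|_{op}\le C\psi(\ell_1/2)\to0$. Equation (B.2) applies because $3r\le m$. Thus (C.10) holds up to an error $o(\sigma^2)$.

**Step 4: Concentration.** Under either condition, let $V$ and $\Delta$ be as in Lemma E.3. Each $f(\hat\gamma_S)$ in (C.7) is a product of four factors of the form $\mu_j+e_j'V$, with $j\in N_S$, or $x_a'\gamma+w_a'V$. By (C.2) and (C.4), Lemma E.4 applies, after rescaling by constants, with $\mathsf M=Cb_5^6\sigma^2$ and $\Lambda=Cb_5^{10}\lambda^2$. It gives

$$\mathbb V\{\hat\omega^2(V)\}\le Cb_5^{21}\epsilon^{1/2}\sigma^4=o(\sigma^4).$$

Finally, $K^{1-p/4}=\epsilon^{(p-4)/64}$, so Assumption 3.3 implies $b_4^6\Delta\to0$. Lemma E.3(b) then gives

$$\mathbb E|\hat\omega^2(U)-\hat\omega^2(V)|\le Cb_4^6\Delta\sigma^2=o(\sigma^2).$$

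Lemma E.3(a) and $\omega\ge c\sigma$ give $\mathbb EQ(V)^2/\omega^2\to1$. Combining these bounds with Steps 2 and 3 completes the proof. $\blacksquare$

## D Proof of Theorem 5.1

**Part (i).** Since $m^D\le n$, we have $m^{2D-2\rho}\le nm^{D-2\rho}\to0$, so $\rho>D$. Condition (SM) therefore holds with $b(r)=(2r+1)^D$ and $\psi(r)=C(1+r)^{D-\rho}$.

Every $t$ is at least $|i-j|/2$ from $i$ or from $j$. Lemma E.1(b) thus gives $|\Omega_{ij}|\le C(1+|i-j|)^{-\rho}$, and so $\chi_n^2\le Cnm^{D-2\rho}\to0$.

Each $N_g$ lies in a ball of radius $2m$, so Lemma 2.1 applies with $\nu\le3^D$. It gives $\sigma^2\le Cn$. Bandwidths exist by Remark 4.1, and (D) implies Assumption 3.2 because $\ell_5\le m/2$. Now (5.1) follows from (3.2), Theorem 4.1 and Corollary 4.1.

For the last claim, take $u=r^{(\rho-D)/\rho}$ in the definition of $\eta$. This gives $\eta(r)^2\le Cr^{-(\rho-D)^2/\rho}$ for $r\ge1$. The proposed bandwidths have $\log\ell_a=o(\log\ell_{a+1})$ and $\ell_5=n^{o(1)}$, while $m\ge n^{1/(2\rho-D)}$ for large $n$. So they satisfy Assumption 3.3 for large $n$.

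**Part (ii). Step 1: The design.** We use the mutually unbiased bases of Wootters and Fields (1989). Let $L=30^D$. For large $m$, Bertrand's postulate gives a prime $k>L$ with $m^D/8\le k\le m^D/2$. For $a=1,\dots,L$, the matrix

$$O_a=\big(k^{-1/2}\exp\{2\pi\mathrm i\,(ay^2+xy)/k\}\big)_{x,y=1}^k$$

is unitary. For $a\ne a'$, each entry of $O_aO_{a'}^*$ is $1/k$ times a quadratic Gauss sum, so it has modulus $k^{-1/2}$. Let $R_a$ be the real $2k\times2k$ representation of $O_a$. It is orthogonal, and the entries of $R_aR_{a'}'$ are at most $k^{-1/2}$ in absolute value when $a\neq a'$.

Place $\lfloor T/(30m)\rfloor^D$ disjoint cubes of side $30m$ in the lattice, and split each into $L$ small cubes of side $m$. Give each large cube its own $2k$ coefficients. In its $a$th small cube, assign the rows of $L^{-1/2}R_a$ as covariates to $2k$ observations. Set all other covariates to zero. Then $W'W=I_d$ and $d\asymp n$. For $i\ne j$,

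$$|P_{ij}|\le\sqrt8\,m^{-D/2},\qquad P_{ij}=0\ \text{ if }|i-j|\ge30m.\tag{D.1}$$

A union $N$ of three balls of radius $2m$ meets at most $3\cdot5^D\le L/2$ small cubes in any large cube. Hence $W_N'W_N\preceq I_d/2$ and $M_{N,N}\succeq I/2$. With $A_0=I_d$, condition (D) holds and $\theta=\|\gamma\|^2$.

**Step 2: Two explanations of the same data.** Let $\xi\sim\mathcal N(0,I_n)$ and

$$\tau=\tfrac12\,30^{-\rho}\min\{m^{D/2-\rho},(\log n)^{-2}\},\qquad v=2\tau+\tau^2.$$

The *null model* has $\gamma=0$ and $U=(I_n+\tau P)\xi$. By (D.1), $\delta_{it}\le4(1+|i-t|)^{-\rho}$. Its covariance is $I_n+vP$.

The *alternative models* have $U=\xi$ and $\gamma\in\mathcal G$, where

$$\mathcal G=\{\gamma:\ \|\gamma\|^2\ge\tau d,\ \max_i|\mu_i|\le1,\ \max_i|H_i|\le1\}.$$

Let $\mathcal P_n$ consist of the null and the alternatives. Lemma 2.1 gives $\|B\|_{op}\le C$ and $\|B\|_F^2\ge d$. So $\epsilon^2\le C/n$ throughout $\mathcal P_n$, and (E) holds uniformly.

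Now draw $\gamma\sim\mathcal N(0,vI_d)$ independently of $\xi$, and set $Y=W\gamma+\xi$. Each $\mu_i$ and $H_i$ is normal with variance at most $C(\log n)^{-2}$, and $\|\gamma\|^2/(vd)\to1$ in probability. Hence $\mathbb P(\gamma\in\mathcal G)\to1$. Under this mixture, $Y\sim\mathcal N(0,I_n+vP)$, exactly as under the null.

**Step 3: Consequences.** Under this common law of $Y$, a uniformly valid interval contains $0$ with probability at least $1-\alpha-o(1)$. With at least the same probability, it contains a point no smaller than $\tau d$. The length bound follows, since $d\asymp n$.

Finally, suppose that $(\tilde\theta,\tilde\omega)$ satisfies (5.1) along every sequence in $\mathcal P_n$, and hence uniformly. Under the mixture, both $Z_0=\tilde\theta/\tilde\omega$ and $Z_1=(\tilde\theta-\theta)/\tilde\omega$ then converge to $\mathcal N(0,1)$.

The hypothesis gives $\tau d\ge c\sqrt n$. So $Z_0-Z_1=\theta/\tilde\omega$ is nonnegative, and it exceeds a positive constant with probability at least $1/2$ for large $n$. As $Z_0$ is tight, $\mathbb E(\arctan Z_0-\arctan Z_1)$ stays away from zero. This contradicts the common limit. $\blacksquare$

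## E Technical Lemmas

For a vector $V$ of functions of the shocks, let $\delta^V$ be the matrix with entries $\|V_i-V_i^{(t)}\|_4$. Under (SM), put $\Psi_{ij}=\sum_t\delta_{it}\delta_{jt}$.

**Lemma E.1.** *Let $V$ be centered with finite fourth moments, and let $w\in\mathbb R^n$.*

*(a) If $V$ is a function of the shocks, then $\|w'V\|_4\le C\|\delta^V\|_{op}\|w\|$. For square-integrable functions $F,G$ of the shocks,*

$$|\operatorname{Cov}(F,G)|\le\sum_t\|F-F^{(t)}\|_2\,\|G-G^{(t)}\|_2.\tag{E.1}$$

*(b) Under (SM), if $\delta^V\le\delta$ entrywise, then $\|\delta^V\|_{op}\le\psi(0)$ and $|\mathbb EV_iV_j|\le\Psi_{ij}$. Moreover,*

$$\sum_{j:|i-j|>\ell}\Psi_{ij}\le2\psi(0)\psi(\ell/2),$$

*and the same bound holds for the operator norm of $(\Psi_{ij}1\{|i-j|>\ell\})_{i,j}$.*

*(c) If $V$ has range $r$, then $\|w'V\|_4\le Cb(r)^{1/2}\|w\|\max_i\|V_i\|_4$.*

*Proof.* (a) Enumerate the shocks. The martingale difference of $F$ at step $t$ is a conditional expectation of $F-F^{(t)}$. Orthogonality gives (E.1). Burkholder's and Minkowski's inequalities give $\|w'V\|_4^2\le C\sum_t(\sum_i|w_i|\delta^V_{it})^2$.

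(b) The first two claims follow from Schur's test and (E.1). If $|i-j|>\ell$, every $t$ is at least $\ell/2$ from $i$ or from $j$. Each case contributes at most $\psi(0)\psi(\ell/2)$ to the sum. Schur's test gives the last claim.

(c) Greedy coloring splits the observations into at most $b(r)$ classes, in each of which all distances exceed $r$. Variables in a class are independent. Apply the fourth-moment bound for independent sums to each class, and then the Cauchy–Schwarz inequality across classes. $\blacksquare$

**Lemma E.2.** *Under (SM), let $V$ be centered with $\delta^V\le\delta$ and $\max_i\|V_i\|_4\le C$. If $\ell_3\ge2\ell_2$, then for unit vectors $w,v,y$,*

$$\Big|\sum_{(i,j,k)\notin\mathcal R}w_iv_jy_k\,\mathbb EV_iV_jV_k\Big|\le C\{\psi(\ell_2/2)+b(\ell_2)\psi(\ell_3/4)\}.$$

*Proof.* The complement of $\mathcal R$ splits into three regions.

In the first, both $j$ and $k$ are more than $\ell_2$ from $i$. Let $F_i=\sum_{j:|i-j|>\ell_2}v_jV_j$, and define $G_i$ likewise with $y$. By Lemma E.1, both have $L^4$ norm at most $C$. By (E.1) and Hölder's inequality,

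$$|\mathbb EV_iF_iG_i|=|\operatorname{Cov}(V_i,F_iG_i)|\le C\sum_{j:|i-j|>\ell_2}\Psi_{ij}(|v_j|+|y_j|).$$

Multiplying by $|w_i|$ and summing gives at most $C\psi(\ell_2/2)$, by Lemma E.1(b).

In the second region, $|i-j|\le\ell_2$ and $|i-k|>\ell_3$, so $|j-k|>\ell_3/2$. By (E.1),

$$|\mathbb EV_iV_jV_k|=|\operatorname{Cov}(V_iV_j,V_k)|\le C(\Psi_{ik}+\Psi_{jk}).$$

The sum of this bound over $k$ is at most $C\psi(\ell_3/4)$. Also, $|y_k|\le1$ and $\sum_{|i-j|\le\ell_2}|w_iv_j|\le b(\ell_2)$. The third region is the second with $j$ and $k$ exchanged. $\blacksquare$

**Lemma E.3.** *Let Assumption 1 hold. Under (FR), let $r$ be the range and $\Delta=b(r)^2K^{1-p/4}$. Under (SM), let $r>0$ be arbitrary and $\Delta=\eta(r/2)+\{b(r)K^{1-p/4}\}^{1/2}$. There is a centered $V$ of range $r$, with $|V_i|\le2K$ and $\|V_i\|_4\le C$, such that:*

*(a) $\mathbb V\{Q(U)-Q(V)\}\le C\Delta^2\sigma^2$.*

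*(b) If $F(x)=\prod_{a=1}^4(u_a+v_a'x)$ with $|u_a|,\|v_a\|\le C$, then $\mathbb E|F(U)-F(V)|\le C\Delta$.*

*(c) Under (SM), $\delta^V\le\delta$ and $\|\Omega-\mathbb EVV'\|_{op}\le C\Delta$.*

*Proof.* Under (FR), let $\tilde U=U$. Under (SM), let $\tilde U_i=\mathbb E(U_i\mid\xi_t:|i-t|\le r/2)$. In both cases $\tilde U$ has range $r$. Obtain $V_i$ by clipping $\tilde U_i$ to $[-K,K]$ and then centering. Then $\|\tilde U_i-V_i\|_4\le CK^{1-p/4}$. Put $R=U-V$ and $X=U+V$, so that $Q(U)-Q(V)=2H'R+R'BX$.

*Case (FR).* Lemma E.1(c) gives $\|w'R\|_4\le Cb(r)^{1/2}K^{1-p/4}\|w\|$. The same bound without the factor $K^{1-p/4}$ holds for $U$ and $V$. Replacing one factor of $F$ at a time proves (b). The moment $\mathbb ER_iX_jR_kX_l$ vanishes if an index is isolated at distance $r$, and is otherwise at most $CK^{2-p/2}$ in absolute value. So $(*)$ proves (a).

*Case (SM).* Conditional expectation and clipping do not increase the dependence coefficients, so $\delta^V\le\delta^{\tilde U}\le\delta$. Revealing the distant shocks one at a time gives $\|U_i-\tilde U_i\|_4\le\psi(r/2)$.

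The coefficients of $U-\tilde U$ are therefore at most $2\min\{\delta_{it},\psi(r/2)\}$. Their column sums are at most $2\{b(u)\psi(r/2)+\psi(u)\}$ for every $u$. The coefficients of $\tilde U-V$ vanish unless $|i-t|\le r/2$, so their column sums are at most $Cb(r)K^{1-p/4}$. The row sums of $\delta^R$ are at most $2\psi(0)$.

Schur's test now gives $\|\delta^R\|_{op}\le C\Delta$, and so $\|w'R\|_4\le C\Delta\|w\|$. Since $\|w'U\|_4$ and $\|w'V\|_4$ are at most $C\|w\|$, this proves (b) and (c). It also bounds the term $H'R$ in (a). For the other term,

$$\begin{aligned}\|R'BX-(R'BX)^{(t)}\|_2&\le\sum_i\delta^R_{it}\|(BX)_i\|_4+2\sum_i\delta_{it}\|(BR)_i\|_4\\&\le C\sum_i(\delta^R_{it}+\Delta\delta_{it})\|Be_i\|.\end{aligned}$$

Squaring, summing over $t$ and using (E.1) gives $\mathbb V(R'BX)\le C\Delta^2\|B\|_F^2$. $\blacksquare$

**Lemma E.4.** *Let $V$ be centered, have range $r$, and satisfy $|V_i|\le2K$. Consider a finite sum*

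$$F=\sum_\tau\kappa_\tau\prod_{a=1}^4(u_{\tau a}+v_{\tau a}'V),\qquad |u_{\tau a}|\le1,\quad\|v_{\tau a}\|\le1.$$

*Suppose that $\sum_\tau|\kappa_\tau|\le\mathsf M$, and that $\sum_\tau|\kappa_\tau|\sum_a(v_{\tau a}'y)^2\le\Lambda$ for every unit $y$. Then*

$$\mathbb V(F)\le CK^8b(r)^7\,\mathsf M^{3/2}\Lambda^{1/2}.$$

*Proof.* Write $b=b(r)$. For $2\le k\le8$, the $k$th cumulant tensor of $V$ has entries at most $CK^k$ in absolute value. An entry vanishes unless its indices are connected by steps of length at most $r$. Fixing one index thus leaves at most $Cb^{k-1}$ nonzero entries. By Schur's test, however the $k$ indices are split into two nonempty groups, the resulting matrix has operator norm at most $CK^kb^{k-1}$.

Consider the covariance between the products indexed by $\tau$ and $\tau'$. By the formula of Leonov and Shiryaev (1959), it is a sum over the partitions of their eight factors in which some block meets both products. Each partition contributes the product of the joint cumulants of its blocks.

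Fix a partition and one such block, of size $k$. Let $\mathcal J$ index its factors from $\tau$. The cumulant of this block is

$$\Big\langle\bigotimes_{a\in\mathcal J}v_{\tau a},\ Z_{\tau'}\Big\rangle,$$

where the tensor $Z_{\tau'}$ does not depend on $\tau$ and has $\|Z_{\tau'}\|_F\le CK^kb^{k-1}$. The other blocks together contribute a factor of at most $C(Kb)^{8-k}$.

Choose $a_0\in\mathcal J$, and view $Z_{\tau'}$ as a matrix whose rows correspond to that factor. Applying the hypothesis to each column gives

$$\sum_\tau|\kappa_\tau|\Big\langle\bigotimes_{a\in\mathcal J}v_{\tau a},Z_{\tau'}\Big\rangle^2\le\sum_\tau|\kappa_\tau|\,\|Z_{\tau'}'v_{\tau a_0}\|^2\le\Lambda\|Z_{\tau'}\|_F^2.$$

By the Cauchy–Schwarz inequality, the weighted sum over $\tau$ of the absolute value of the block's cumulant is at most $(\mathsf M\Lambda)^{1/2}\|Z_{\tau'}\|_F$. Summing over $\tau'$ and over the boundedly many partitions proves the claim. $\blacksquare$
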